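# Hybrid Probability-Possibility Trees with Unequal Mixture Coefficients: Coherence and the Limits of Tree Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

A tree of hybrid probability-possibility lotteries reduces to a simple lottery when its chance nodes share one mixture coefficient. However, the weights assessed at a node generally determine its coefficient, and nothing forces these coefficients to agree. We study trees in which they differ. If all branches have positive probability and all coefficients are below 1, the tree induces a coherent upper probability exactly when the coefficient never decreases along a path. For arbitrary trees, a unique normal form accounts for all exact reductions. If the coefficients lie in $[a,b]$, one simple lottery reproduces all ratings within $(b-a)/2$, whatever the depth. In the worst case this error cannot be lowered by any fixed amount, even if one keeps any fixed number of levels and allows polynomially many nodes.

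**Keywords:** decision under uncertainty, possibility theory, tree reduction, coherence.

## 1. Introduction

In a sequential decision problem, each strategy yields a tree of lotteries, and one would like to replace this tree by a single lottery on final states. Dubois, Pap and Prade [8] showed that this can be done for hybrid lotteries, which mix a possibility distribution and a probability distribution with a coefficient $\alpha$. The associated decision criteria were developed in [6].

Dubois, Guillaume and Rico [7] then proved that any weights in $[0,1)$ with sum at least 1 define a hybrid lottery, for a unique $\alpha$. Their treatment of trees, like that of [6], requires the same $\alpha$ at every chance node. These two points are in tension. If an expert gives the weights $(0.8,0.8)$ at one node and $(0.6,0.6)$ at the next, the coefficients are necessarily $0.6$ and $0.2$.

The aim of this paper is to determine what remains of the model in that situation. There are three answers.

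* *Coherence.* Call a tree regular if each node has at least two edges, all of positive probability, and a coefficient below 1. A regular tree induces a coherent upper probability if and only if its coefficients never decrease from the root to the leaves (Theorem 2).
* *Exact reduction.* Four identities, together with the lattice laws, explain every case in which two trees give the same ratings. In regular trees, one can only merge adjacent nodes with equal coefficients (Theorem 6).
* *Approximate reduction.* A tree with coefficients in $[a,b]$ is within $(b-a)/2$ of a simple lottery (Proposition 7). For each $d$, there are such trees of depth $2d+1$ on $n$ states for which this is asymptotically optimal among all trees of depth $d$ with up to $n^{\kappa\log n/\log\log n}$ nodes, where $\kappa>0$ depends only on $d$ (Theorem 10).

We know of no earlier study of hybrid trees with unequal coefficients. The closest models are Torra's measures with one conorm per node of a hierarchy [18], and hierarchical Choquet integrals, whose identifiability is studied by Bresson et al. [5]. Order conditions on nested parameters are familiar for Archimedean copulas [14]. Our uniqueness argument is in the spirit of Gorman's theorem on overlapping separable sets [11], although strict monotonicity fails here.

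The trees used for Theorem 10 alternate means and maxima, like Arthur–Merlin games [2]. Oracle separations for such games with an unbounded number of rounds are proved in [1] and, more recently, [4]. Theorem 10 concerns constant depths and real-valued hybrid nodes. Its proof combines random restrictions [9] and projections [17] with the sunflower method [15, 16].

Section 2 sets up the notation. Sections 3, 4 and 5 treat coherence, exact reduction and approximate reduction. Section 6 gives an elicitation method for regular trees.

## 2. Background on Hybrid Lotteries and Trees

A *hybrid lottery* is a triple $(\alpha,\pi,p)$, where $\alpha\in[0,1]$, $\pi$ is a possibility distribution, $p$ is a probability distribution, and $\pi_i=1$ whenever $p_i>0$. Its *weights* are $\rho_i=\alpha\pi_i+(1-\alpha)p_i$. Outcomes of weight zero are discarded.

Write $u_+=\max(u,0)$. For utilities $x_i\in[0,1]$, the optimistic criterion of [7, Proposition 4] can be written

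$$ES(x)=V+\sum_i p_i(x_i-\alpha)_+=\sum_i p_i\max(x_i,V),\qquad V=\max_i\min(\alpha\pi_i,x_i).\tag{1}$$

Indeed, both expressions equal $V$ unless some $i$ has $p_i>0$ and $x_i>\alpha$, and in that case $V=\alpha$. The second expression shows that $ES$ is nondecreasing and 1-Lipschitz, both in $\alpha$ and in $x$ for the sup norm. The first gives

$$\min(ES,\alpha)=V,\qquad (ES-\alpha)_+=\sum_i p_i(x_i-\alpha)_+.\tag{2}$$

We treat only this criterion. The pessimistic one is $1-ES(1-x)$, so the results carry over by duality.

Two kinds of lotteries are basic.

* A lottery is *possibilistic* if some weight equals 1. Then $ES(x)=\max_i\min(\rho_i,x_i)$.
* A lottery is *regular* if it has at least two outcomes, $\alpha<1$, and all $p_i>0$. Then $ES$ is
$$E^\alpha_p(x)=\min(\alpha,\max_i x_i)+\sum_i p_i(x_i-\alpha)_+.$$

For any other lottery, $ES$ is the maximum of $E^\alpha_p$, taken on the support of $p$, and of the terms $\min(\rho_j,x_j)$ with $p_j=0$. It is thus a possibilistic lottery with one regular sub-lottery.

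A *tree* $T$ is a finite rooted tree with a hybrid lottery $(\alpha_v,\pi^v,p^v)$ on the outgoing edges of each internal node $v$. Its leaves are the states, which form a set $S$ of size $n\ge2$. The set of leaves below $v$ is $S_v$. The *depth* is the largest number of internal nodes on a path. The tree is *regular* if all its lotteries are.

The *rating* $F_T(x)$ of an act $x\in[0,1]^S$ is obtained by applying (1) from the leaves up. This is forced as soon as a sub-lottery may be replaced by its own rating. The tree induces the capacity $\mu(A)=F_T(1_A)$.

Suppose all nodes have the same coefficient $\alpha$. By (2), $F_T$ is then the criterion of the simple lottery $(\alpha,\bar\pi,\bar p)$, where $\bar\pi(s)$ is the minimum of the possibilities on the path to $s$ and $\bar p(s)$ is the product of the probabilities. This is the tree reduction of [6, 8], and $\mu$ is then a plausibility function.

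## 3. Coherence of Hybrid Trees

A capacity is a *coherent upper probability* if it is the upper envelope of a set of probability measures. Its conjugate $\underline\mu(A)=1-\mu(S\setminus A)$ is then superadditive on disjoint sets. Every single hybrid lottery is coherent, but a tree need not be.

**Example 1** The root has weights $(0.8,0.8)$. Its first edge leads to $s_1$. Its second edge leads to a node with weights $(0.6,0.6)$ on $s_2,s_3$. Then $\mu(\{s_1\})=\mu(\{s_1,s_2\})=\mu(\{s_1,s_3\})=0.8$. So $\underline\mu$ gives the same value $0.2$ to $\{s_2\}$, to $\{s_3\}$ and to their union, and $\mu$ is not coherent.

In this example the coefficient drops from $0.6$ to $0.2$. Let us give every leaf the coefficient 1.

**Proposition 1** *If the coefficients of a tree never decrease along a path from the root, then $\mu$ is a plausibility function.*

**Proof** Fix $t\in(0,1]$ and descend the tree as follows. At a node with $\alpha_v<t$, follow one edge drawn from $p^v$. At an internal node with $\alpha_v\ge t$, follow all edges with $\alpha_v\pi^v_i\ge t$. This produces a nonempty random set of leaves.

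Fix $A\subseteq S$. Let $g_v(t)$ be the probability that the descent from $v$ meets $A$, and let $\mu_v$ be the value of the act $1_A$ at $v$. We claim that

$$g_v(t)=1_{\{t\le\mu_v\}}\ \text{ for }t\le\alpha_v,\qquad \int_{\alpha_v}^1 g_v=(\mu_v-\alpha_v)_+.$$

This is clear at leaves. Suppose it holds at the children $i$ of $v$.

For $t\le\alpha_v\le\alpha_i$, the descent from $v$ meets $A$ exactly when $\min(\alpha_v\pi_i^v,\mu_i)\ge t$ for some $i$. By (2), this means $\mu_v\ge t$.

Since $\alpha_v\le\alpha_i$, the claim at $i$ also gives $\int_{\alpha_v}^1g_i=(\mu_i-\alpha_v)_+$. For $t>\alpha_v$ we have $g_v(t)=\sum_i p^v_ig_i(t)$, so the second formula follows from (2).

Hence $\mu(A)=\int_0^1g_{\rm root}$. This is the probability that the random set meets $A$ when $t$ is drawn uniformly. ∎

For regular trees the condition is necessary, even for mere coherence. Let $P(v)$ be the product of the probabilities on the path to $v$. Let $\alpha_v^-$ be the coefficient of the parent of $v$, with $\alpha^-_v=0$ at the root.

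**Theorem 2** *For a regular tree, the following are equivalent.*

1. *$\mu$ is a coherent upper probability.*
2. *The coefficients never decrease along a path from the root.*
3. *$\mu$ is a plausibility function whose focal sets are pairwise nested or disjoint.*

*In that case the mass of $S_v$ is $P(v)(\alpha_v-\alpha_v^-)$, and no other set has mass.*

**Proof** Assume 2. The descent in Proposition 1 follows the probabilities until the first node $v$ with $\alpha_v\ge t$, and then collects all of $S_v$. This gives 3 and the masses. Clearly 3 implies 1.

Now suppose 2 fails. Choose a node $v$ with $\alpha_v<\alpha_v^-$ as close to the root as possible. It is internal.

Consider a regular node where child $i$ has value $1-e$ and the other children have value 1. By (1), its value is

$$1-p_i\min(e,1-\alpha).\tag{3}$$

Let $A\subseteq S_v$, and let $1-e(A)$ be the value at $v$ of the act $1_{S\setminus A}$. Apply (3) from $v$ up to the root. At the parent of $v$, the deficit is truncated at $1-\alpha_v^-$. No later truncation is active, because the higher nodes have coefficients at most $\alpha_v^-$. Therefore

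$$\underline\mu(A)=P(v)\min\big(e(A),1-\alpha_v^-\big).$$

Let $A_1$ be the set of leaves below the first child of $v$, and $A_2=S_v\setminus A_1$. Then $e(S_v)=1$, while

$$e(A_1)=p^v_1(1-\alpha_v),\qquad e(A_2)=(1-p^v_1)(1-\alpha_v).$$

These two numbers are positive and their sum exceeds $1-\alpha_v^-$. Hence

$$\underline\mu(A_1)+\underline\mu(A_2)>P(v)(1-\alpha_v^-)=\underline\mu(S_v),$$

and 1 fails. ∎

Coherence thus requires later events to be assessed at least as imprecisely as earlier ones. The resulting set functions are the hierarchical plausibility functions of Gordon and Shortliffe [10].

Regularity cannot be dropped. The rating $\max(x_1,(x_2+x_3)/2)$ comes from a node of coefficient 1 above a node of coefficient 0, and it induces a coherent upper probability.

## 4. Exact Reduction

We now allow arbitrary trees and ask when two of them give the same ratings.

### 4.1. Normal Forms

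The following identities come directly from the formula for $E^\alpha_p$.

* **(R1)** $E^\alpha_p(E^\alpha_{p'}(u),u')=E^\alpha_{(p_1p',p_2,\dots,p_k)}(u,u')$, for vectors $u,u'$.
* **(R2)** If $z\le\alpha$, then $E^\alpha_p(\max(u_1,z),u_2,\dots,u_k)=\max(E^\alpha_p(u),z)$.
* **(R3)** If $t\le\alpha$, then $\min(t,E^\alpha_p(u))=\max_i\min(t,u_i)$.
* **(R4)** If $t>\alpha$, then $\min(t,E^\alpha_p(u))$ is unchanged when $u_i$ is replaced by $\min(u_i,c_i)$, where
$$c_i=\min\big(1,\ \alpha+(t-\alpha)/p_i\big).\tag{4}$$

For (R4), note that if $u_i>c_i$ then both values equal $t$. The first three rules are instances of reduction with a common coefficient. The fourth expresses that a low possibility degree hides high utilities.

We define terms and forms by simultaneous induction. The *support* of an expression is the set of states occurring in it.

A *form* is a maximum of one or more terms with disjoint supports. Its *height* is the largest of their heights.

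A *term* of height $t\in(0,1]$ is either $\min(t,x_s)$ or a *compound term*

$$\min\big(t,E^\alpha_p(K_1,\dots,K_k)\big).$$

Here $E^\alpha_p$ is regular, $\alpha<t$, and the $K_i$ are forms with disjoint supports whose heights $c_i$ are given by (4). We further require:

* **(N1)** every term of every $K_i$ has height greater than $\alpha$;
* **(N2)** no $K_i$ consists of a single compound term with coefficient $\alpha$.

Expressions that differ only in the order of arguments are identified. Since $c_i\ge t$, induction shows that a form of height $t$ takes the value $\min(u,t)$ on the constant act $u$.

**Proposition 3** *Rules (R1)–(R4) and the lattice laws transform the rating of any tree into a form of height 1.*

**Proof** By Section 2, we may assume that each node is possibilistic or regular. We show by induction on the number of nodes that $\min(t,F_T)$ can be transformed into a form of height $t$, for each $t\in(0,1]$. A leaf is immediate.

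Suppose the root is possibilistic, or regular with $t\le\alpha$. Using (R3) in the second case, we get $\max_i\min(t_i,F_i)$, where the $F_i$ are the ratings of the subtrees, $t_i>0$ and $\max_i t_i=t$. It suffices to collect the terms given by induction.

Suppose the root is regular with $t>\alpha$. By (R4) and induction we get $\min(t,E^\alpha_p(K_1,\dots,K_k))$, with $K_i$ a form of height $c_i$. Use (R2) to move each term of height at most $\alpha$ out of the $K_i$ and into the outer maximum. Each $K_i$ keeps its height, since $c_i>\alpha$. Now (N1) holds.

If some $K_i$ has become a single term $\min(c_i,E^\alpha_{p'}(L_1,\dots,L_l))$, remove the minimum by (R4) and merge by (R1). The $L_j$ already satisfy (N1) and (N2). Their heights are the required ones, because

$$\min\Big(1,\alpha+\frac{c_i-\alpha}{p'_j}\Big)=\min\Big(1,\alpha+\frac{t-\alpha}{p_ip'_j}\Big).\qquad∎$$

### 4.2. Uniqueness

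For $u,u'\ge0$, let $u\oplus_\alpha u'=\max(u,u',u+u'-\alpha)$. This is the hybrid conorm without truncation at 1. It equals $\max(u,u')$ as soon as one argument is at most $\alpha$.

Let $F:[0,1]^B\to[0,1]$ be continuous and nondecreasing, with $F(0)=0$. Write $F_C(x)=F(x1_C)$. A set $C\subseteq B$ is an *$\alpha$-split* of $F$ if

$$F=\min\big(F(1_B),\ F_C\oplus_\alpha F_{B\setminus C}\big).$$

Its *sides* are $C$ and $B\setminus C$. In particular, a 1-split means $F=\max(F_C,F_{B\setminus C})$. We say that a set $X$ *exceeds* $\alpha$ if $F(1_X)>\alpha$.

**Lemma 4** *If $\alpha<\gamma\le 1$, then $F$ cannot have an $\alpha$-split and a $\gamma$-split whose four sides all exceed $\alpha$.*

**Proof** Two such splits cut $B$ into a $2\times2$ array of cells. Both operations equal $\max$ on $[0,\alpha]^2$, so each row and each column contains a cell exceeding $\alpha$. Hence two diagonally opposite cells exceed $\alpha$.

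For small $\varepsilon>0$, continuity gives acts $x$ and $x'$, one supported in each of these cells, with $F(x)=F(x')=\alpha+\varepsilon$. The $\alpha$-split gives $F(x+x')=\alpha+2\varepsilon$. The $\gamma$-split gives $F(x+x')=\alpha+\varepsilon$, a contradiction. ∎

**Proposition 5** *Two forms with the same support that define the same function are identical.*

**Proof** Consider a compound term $H=\min(t,E^\alpha_p(K_1,\dots,K_k))$, and let $B_i$ be the support of $K_i$. Put

$$h_i(u)=\min(u,\alpha)+p_i(u-\alpha)_+.$$

This is an increasing bijection of $[0,\infty)$ that commutes with $\oplus_\alpha$, and $\alpha<h_i(c_i)\le t$. We have

$$H=\min\big(t,\ h_1(K_1)\oplus_\alpha\dots\oplus_\alpha h_k(K_k)\big),\qquad H_{B_i}=h_i\circ K_i.\tag{5}$$

Thus each $B_i$ is an $\alpha$-split of $H$ whose sides exceed $\alpha$.

*Step 1: the 1-splits of a form are exactly the unions of supports of its terms.* Such unions are clearly 1-splits. A 1-split of a form restricts to a 1-split of each term. So it suffices to show, by induction on the support, that a compound term $H$ has no 1-split with two nonempty sides.

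Let $D$ be such a split. By (5), $D\cap B_i$ is a 1-split of $K_i$, hence a union of supports of terms of $K_i$. Each side of $D$ therefore contains such a support, and exceeds $\alpha$ by (N1). This contradicts Lemma 4 with $\gamma=1$.

Consequently the function determines the supports of the terms of a form and, by restriction, the terms as functions. It remains to compare two compound terms that define the same function $H$. They have the same height $t$, which is the maximum of $H$. They have the same coefficient $\alpha$, by Lemma 4.

*Step 2: they have the same blocks $B_i$.* Suppose a block $D$ of the second term cuts a block $B_i$ of the first into two nonempty parts. Restrict the $\alpha$-split $D$ to $B_i$ and apply $h_i^{-1}$. Since $K_i\le c_i\le h_i^{-1}(t)$, we find that $D\cap B_i$ is an $\alpha$-split of $K_i$.

Both sides of this split exceed $\alpha$ for $K_i$. Otherwise it would be a 1-split, and by Step 1 some term of $K_i$ would have height at most $\alpha$, contrary to (N1). There are now two cases.

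* If $K_i$ has several terms, the support of one of them is a 1-split whose sides exceed $\alpha$, by (N1).
* If $K_i$ has one term, this term is compound, with a coefficient $\beta\neq\alpha$ by (N2). It has a $\beta$-split whose sides exceed $\beta$.

Both cases contradict Lemma 4. So each block of the first term lies within a block of the second. By symmetry the blocks coincide.

Finally, $H(t1_{B_i})=\alpha+p_i(t-\alpha)$ determines $p_i$, and then (5) determines the function $K_i$. Induction on the support completes the proof. ∎

The unique form of $F_T$ is called the *normal form* of $T$. Propositions 3 and 5 give the following.

**Theorem 6** *Two trees on the same states give the same ratings if and only if they have the same normal form. In particular:*

* *two regular trees give the same ratings if and only if they coincide once adjacent nodes with equal coefficients are merged;*
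* *a regular tree is equivalent to a simple hybrid lottery if and only if all its coefficients are equal.*

**Proof** For $t=1$, formula (4) gives $c_i=1$. So the normal form of a regular tree is obtained by (R1) alone. The normal form of a simple lottery contains at most one symbol $E$. ∎

**Example 2** The root has weights $(0.8,0.8,\varrho)$ with $0<\varrho\le0.6$, so its coefficient is $0.6$. The third edge leads to a node with weights $(0.7,0.7)$, whose coefficient is $0.4$. If $\varrho\le0.4$, rule (R3) reduces the tree to the simple lottery $(0.8,0.8,\varrho,\varrho)$. If $\varrho>0.4$, the normal form contains two symbols $E$, and no simple lottery is equivalent to the tree.

## 5. Approximate Reduction

Since exact reduction usually fails, we measure its cost in the sup norm $\|\cdot\|$ over acts.

### 5.1. Reduction to One Level

**Proposition 7** *Let all internal nodes of $T$ have coefficients in $[a,b]$, and let $\gamma=(a+b)/2$. The simple lottery $(\gamma,\bar\pi,\bar p)$ rates every act within $(b-a)/2$ of $F_T$.*

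**Proof** Let $F^\alpha$ be the rating obtained by setting every coefficient to $\alpha$, keeping the distributions $\pi^v$ and $p^v$. Monotonicity of (1) gives $F^a\le F_T\le F^b$.

By tree reduction, $F^\alpha$ is the criterion of $(\alpha,\bar\pi,\bar p)$, where $\bar\pi$ and $\bar p$ do not depend on $\alpha$. So $F^\alpha$ is 1-Lipschitz in $\alpha$, and

$$F^\gamma-\tfrac{b-a}2\le F^a\le F_T\le F^b\le F^\gamma+\tfrac{b-a}2.\qquad∎$$

Errors therefore do not accumulate with depth. In a decision tree with coefficients in $[a,b]$, a strategy that is optimal for the common coefficient $\gamma$ loses at most $b-a$.

### 5.2. Reduction to a Bounded Number of Levels

One might expect to do better by keeping a few levels. To give this idea every chance, we allow the approximating tree to be a *tree with repetitions*, in which a state may label any number of leaves. Its lotteries and coefficients are arbitrary.

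Fix $0\le a<b\le1$ and $d\ge1$. Let $T_{d,m}$ be the complete $m$-ary tree of depth $2d+1$, with uniform probabilities and coefficients $a,b,a,\dots,b,a$ from the root down. It has $n=m^{2d+1}$ states. On inputs in $[a,b]$, a node of coefficient $a$ computes the mean and a node of coefficient $b$ computes the maximum. Hence

$$F_{T_{d,m}}\big(a+(b-a)z\big)=a+(b-a)\Phi_d(z).$$

Here $\Phi_0$ is the mean of $m$ variables, and $\Phi_k$ is obtained from $\Phi_{k-1}$ by replacing each variable $y_g$ by

$$\max_{i\le m}\ \frac1m\sum_{j\le m}z_{gij}.$$

For fixed $g$ and $i$, the $m$ variables $z_{gij}$ form a *row*.

Fix $q\in(0,1/2)$. Logarithms are natural, and $m$ is assumed large in terms of $d$ and $q$. Put

$$w=\Big\lfloor\frac{\log m}{20\log\log m}\Big\rfloor.$$

A function of Boolean variables with values in $[0,1]$ is *narrow* if it is nondecreasing and depends on at most $w$ variables.

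For $1\le k\le d$, we define a random substitution $R$ from the Boolean inputs of $\Phi_{k-1}$ to those of $\Phi_k$. Each variable $z_{gij}$ is *raised* with probability $q$, and each row is *live* with probability $m^{-1/2}$, all independently. Set

$$R(y)_{gij}=\begin{cases}1&\text{if the variable is raised,}\\ y_g&\text{if it is not raised and its row is live,}\\ 0&\text{otherwise.}\end{cases}$$

A narrow function composed with $R$ is narrow. Moreover, except with probability at most $ne^{-\sqrt m}+ne^{-2q^2m}$, every $g$ has a live row and every row has at most $2qm$ raised variables. In that case

$$|\Phi_k(R(y))-\Phi_{k-1}(y)|\le2q\quad\text{for all Boolean }y.\tag{6}$$

So $R$ removes two levels from $T_{d,m}$. We show that it also removes a level from any tree that is not too large. The first tool is a version of Rossman's robust sunflower lemma [16], whose short proof we include.

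**Lemma 8** *Let $\mathcal F$ be a family of more than $r^\ell$ sets of $\ell$ variables, where $1\le\ell\le qr$. There is a set $Y$, contained in at least two members of $\mathcal F$, with the following property. With probability at least $1-e^{-qr/(4\ell)}$, some member $A\supseteq Y$ has all of $A\setminus Y$ raised.*

**Proof** Let $N(Y)$ be the number of members containing $Y$. Take $Y$ maximal under inclusion with $N(Y)>r^{\ell-|Y|}$. Then $|Y|<\ell$ and $N(Y)\ge2$. By maximality, $N(Y\cup Z)\le N(Y)r^{-|Z|}$ for every nonempty $Z$ disjoint from $Y$.

Let $X$ count the members $A\supseteq Y$ with $A\setminus Y$ raised. Janson's inequality [12, Theorem 2.14] gives

$$\Pr(X=0)\le\exp\big(-(\mathbb EX)^2/(2\Delta)\big).$$

Here $\Delta$ is the sum of the probabilities that $A$ and $A'$ are both counted, over ordered pairs that meet outside $Y$, including $A=A'$. Grouping these pairs by $Z=(A\cap A')\setminus Y$, we get

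$$\frac{\Delta}{(\mathbb EX)^2}\le\sum_{j\ge1}\binom{\ell}{j}(qr)^{-j}\le e^{\ell/(qr)}-1\le\frac{2\ell}{qr}.\qquad∎$$

**Lemma 9** *Let $f=ES(f_1,f_2,\dots)$ for any hybrid lottery and any narrow functions $f_i$ of the variables of $\Phi_k$. With probability at least $1-m^{-w/7}$, the function $f\circ R$ is uniformly within $2q$ of a narrow function.*

**Proof** By (1), $f=M+L$, where

$$M=\max_i\min(\alpha\pi_i,f_i),\qquad L=\sum_ip_i(f_i-\alpha)_+.$$

We construct a small set $J$ of rows, independent of $R$, such that the other live rows hardly matter.

*The additive part.* The *load* of a row is the sum of the $p_i$ for which $f_i$ depends on a variable in that row. The loads sum to at most $w$. Put in $J$ all rows with load greater than $m^{-1/4}$. There are at most $wm^{1/4}$ of them.

Let $X$ be the total load of the live rows whose load is at most $m^{-1/4}$. Since $e^u-1\le2u$ on $[0,1]$,

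$$\mathbb E\,e^{m^{1/4}X}\le\exp(2wm^{-1/4})\le2.$$

Thus $X\le q$ except with probability at most $2e^{-qm^{1/4}}$.

*The maxitive part.* Let $\theta\le1$ be a positive multiple of $q$. There is a family $\mathcal F$ of sets of at most $w$ variables such that $M(z)\ge\theta$ if and only if $z$ equals 1 on some member of $\mathcal F$. This family has at most $(n+1)^w$ members.

Put $r=\log^5m$. As long as $\mathcal F$ has more than $r^\ell$ members of some size $\ell\ge1$, apply Lemma 8 to these members, and replace those containing $Y$ by the single set $Y$. Each step makes the family smaller, and the process does not depend on $R$. It ends with at most $2r^w\le2m^{1/4}$ members. Add to $J$ all rows meeting these members, for every $\theta$.

The event in Lemma 8 fails with probability at most $e^{-\log^3m}$ at each step. When it holds, the step does not change the condition "$z$ equals 1 on some member" for any $z$ that equals 1 on the raised variables. Hence, except with probability at most $q^{-1}(n+1)^we^{-\log^3m}$, for all such $z$ and all $\theta$, the truth of $M(z)\ge\theta$ depends only on the rows in $J$.

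*Conclusion.* Altogether $|J|\le(1+2/q)wm^{1/4}\le m^{1/3}$. The probability that $J$ contains at least $w$ live rows is at most $(|J|m^{-1/2})^w\le m^{-w/6}$. For large $m$, the three failure probabilities sum to at most $m^{-w/7}$.

Suppose no failure occurs. Let $R'$ be obtained from $R$ by declaring all rows outside $J$ not live. Then $f\circ R'$ is narrow. The inputs $R(y)$ and $R'(y)$ agree on the rows in $J$ and equal 1 on the raised variables. So their values under $M$ pass the same thresholds $\theta$, and differ by at most $q$. Their values under $L$ differ by at most $X\le q$. ∎

**Theorem 10** *Let $0\le a<b\le1$, $d\ge1$, $\delta>0$ and $\kappa=1/(200(2d+1)^2)$. For all sufficiently large $m$, with $n=m^{2d+1}$, every tree with repetitions $G$ of depth at most $d$ and with at most $n^{\kappa\log n/\log\log n}$ internal nodes satisfies*

$$\|F_G-F_{T_{d,m}}\|\ \ge\ \frac{b-a}{2}-\delta.$$

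**Proof** We may assume $\delta<1$. Take $q=\delta/(5d)$. For large $m$, the tree $G$ has at most $m^{w/8}$ internal nodes.

For $h=0,\dots,d$, we construct a map $Z_h$ from the Boolean inputs of $\Phi_{d-h}$ to those of $\Phi_d$ with two properties:

* $\|\Phi_d\circ Z_h-\Phi_{d-h}\|\le2qh$;
* for each node of $G$ whose subtree has depth at most $h$, its value at the act $a+(b-a)Z_h(y)$ is uniformly within $2qh$ of a narrow function of $y$.

Take $Z_0$ to be the identity. Given $Z_h$ with $h<d$, consider each node whose subtree has depth $h+1$. Replace its children's values by their narrow approximations. This changes its value by at most $2qh$, since (1) is 1-Lipschitz.

Apply Lemma 9, with $k=d-h$, to all these nodes. The probability that its conclusion fails at one of them, or that (6) fails, is at most $m^{w/8-w/7}+o(1)<1$. Fix an $R$ for which nothing fails, and set $Z_{h+1}=Z_h\circ R$. Approximations at lower nodes stay narrow, so both properties hold for $h+1$.

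At $h=d$ there remain $m$ variables. The root of $G$ is within $2qd$ of a function of at most $w$ of them. Let $y$ be identically 1, and let $y'$ equal 1 on those variables and 0 elsewhere. For the acts $x=a+(b-a)Z_d(y)$ and $x'=a+(b-a)Z_d(y')$, we have

$$F_G(x)-F_G(x')\le4qd,\qquad F_{T_{d,m}}(x)-F_{T_{d,m}}(x')\ge(b-a)\Big(1-\frac wm-4qd\Big).$$

So the error at $x$ or at $x'$ is at least $(b-a)/2-w/(2m)-4qd$. For large $m$, this is at least $(b-a)/2-\delta$. ∎

Taking $d=1$ shows that the constant in Proposition 7 is optimal. Larger values of $d$ show that, in the worst case, a polynomial-size tree of any fixed depth does essentially no better than the simple lottery.

Some limit on size is needed. The next result adapts the round reduction of Babai and Moran [2], in the form of sparse sampling [13]. It shows that for these trees the limit cannot in general go beyond quasi-polynomial.

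**Proposition 11** *Let $a=0$ and $b=1$, and fix $d$ and $\delta>0$. Then $T_{d,m}$ is within $\delta$ of a tree with repetitions of depth 3 and size $\exp(O(\log^{d+1}n))$.*

**Proof** Here the rating is $\Phi_d$. For each of its $d+1$ levels of means, draw $k$ child indices uniformly with replacement. Replace every mean on that level by the mean over copies of the drawn children.

Fix an act. For a suitable $k=O(\log n)$, Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/2$, every sampled mean of the original child values is within $\delta/(2d+2)$ of the original mean. The root then moves by at most $\delta/2$. So the average over all $m^{k(d+1)}$ draws is within $\delta$ of $\Phi_d$ at every act.

Each sampled formula is a maximum of means of $k^{d+1}$ variables. There is one mean for each of the $m^{O(k^d)}$ ways to choose a child at the maximum nodes reached. We thus obtain a mean of maxima of means, of the stated size. ∎

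## 6. Elicitation from Comparisons of Acts

By Theorem 6, the ratings of a regular tree reveal its structure. Simple comparisons are enough to recover its shape. For distinct states $s,s'$, let $\alpha(s,s')$ be the coefficient of their last common ancestor. Given $0\le t<t'\le1$, let $x_A$ be the act equal to $t'$ on $A$ and to $t$ elsewhere.

**Proposition 12** *Consider a regular tree.*

* *If $t'\le\alpha(s,s')$, then $x_{\{s,s'\}}$ has the same rating as the better of $x_{\{s\}}$ and $x_{\{s'\}}$.*
* *If $t\ge\alpha(s,s')$, then it has a strictly higher rating than both.*

**Proof** When all children but one have value $t$, a regular node is strictly increasing in the remaining value on $[t,1]$. Let $v$ be the last common ancestor. Raising $s$ or $s'$ to $t'$ therefore raises the corresponding child of $v$ to a value in $(t,t']$, and the rating is a strictly increasing function of the value at $v$. On $[t,t']$, the node $v$ computes a maximum in the first case, and a mean with positive weights in the second. ∎

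A strict preference over both acts thus shows that $\alpha(s,s')<t'$. Any other answer shows that $\alpha(s,s')>t$. Placing $t$ and $t'$ at the thirds of the current interval shrinks it by a factor $2/3$.

Suppose the tree is regular, adjacent nodes with equal coefficients have been merged, and distinct coefficients differ by at least a known $\eta\in(0,1)$. With $O(n^2\log(2/\eta))$ comparisons, we locate every $\alpha(s,s')$ in an interval shorter than $\eta/2$. This tells us which of them are equal.

These equalities determine the shape, as for symbolic ultrametrics [3]. The root coefficient is the only value $\alpha$ for which the graph of pairs with $\alpha(s,s')\ne\alpha$ is disconnected. The components of this graph are the leaf sets of the children, and one proceeds recursively.

Finally, the rating of $1_{S_v}$ is the image of the weight of the edge into $v$ under the increasing bijections $h_i$ of (5) along the path above that edge. Working down from the root, at most $2n-2$ ratings give all weights exactly, and hence all coefficients by [7].

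## 7. Conclusion

The common coefficient assumed in the hybrid model can be dropped, at a price that we have determined. Regular trees stay coherent exactly when their coefficients never decrease along a path. Exact reduction is limited to four rules. Approximate reduction costs at most half the range of the coefficients, and polynomial-size trees of bounded depth cannot improve on this in the worst case.

Three questions remain open here: a criterion for coherence of non-regular trees, whether the depth $2d+1$ in Theorem 10 can be lowered, and the exact size at which shallow trees become accurate.
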